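# Ordinal Dimensions of Multiclass Concept Classes: Tight Bounds on the Price of the Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ordinal dimensions that govern universal learning with labels $\{0,\dots,k\}$. Kalavasis, Velegkas and Karbasi (NeurIPS '22) asked whether the classical inequality between the Graph and Natarajan dimensions has an analogue for the ordinal Graph-Littlestone (GL) and Natarajan-Littlestone (NL) dimensions. First, we answer this question, for both total and partial classes. If the ordinal NL dimension is $\omega\alpha+d$, then the ordinal GL dimension has the same transfinite part, and its finite part is at most $(2+o(1))\,d\log_2k$. We construct classes showing that the factor $\log k$ is necessary for all $\alpha$ and $d$. Second, we show that the same upper bound holds for every binary class obtained by merging labels, and that the constant $2$ is optimal already for a single bit of the label. The lower bound comes from a new family of codes. These codes also show that the exponent $2d$ of $k$ in the Haussler-Long lemma is asymptotically optimal as $d\to\infty$.

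## 1 Introduction

A multiclass problem can be analyzed directly, or through the binary problems that it induces. Combinatorial dimensions measure how much complexity the second route adds. Throughout, the labels are $[k]=\{0,1,\dots,k\}$ with $k\ge1$, and $L=\log_2(k+1)$.

**Dimensions in the PAC Model.** The Natarajan dimension is defined through choices between two labels, and the Graph dimension through choices between one label and all the others [Nat89]. They satisfy
$$\mathrm{Ndim}(\mathcal H)\le \mathrm{Gdim}(\mathcal H)\le O(L)\cdot\mathrm{Ndim}(\mathcal H),$$
and the upper bound holds for every way of splitting the labels into two groups [BCHL95].

**Dimensions in the Universal Model.** In universal learning [BHMvHY21], shattered sets are replaced by trees. Kalavasis, Velegkas and Karbasi [KVK22] proved that a class is learnable at a linear rate exactly when it has no infinite NL tree. They introduced GL trees in order to analyze the one-versus-all reduction. A class with no infinite tree may still have trees of every finite depth, so its complexity is measured by an ordinal. Their Open Question 1 has two parts. The first asks whether infinite NL trees and infinite GL trees exist for the same classes, and Hanneke, Moran and Zhang [HMZ23] proved that they do. The second part is quantitative.

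**Question 1** ([KVK22], Open Question 1.2). *Does the comparison between the Graph and Natarajan dimensions extend to the ordinal GL and NL dimensions?*

The classical inequality does not settle this. It gives no information when the Natarajan dimension is infinite, and it loses a square when the ordinals are finite. We determine how strong such an extension can be.

### 1.1 The Ordinal $\Psi$-Littlestone Dimension

A class is a nonempty set $\mathcal H\subseteq([k]\cup\{\star\})^{\mathcal X}$, where $\star$ means undefined [AHHM21]. It is *total* if $\star$ never occurs. A set of $t$ points is *N-shattered* if one can choose two distinct labels of $[k]$ at each point so that all $2^t$ combinations occur in $\mathcal H$. The Natarajan dimension is the supremum of such $t$.

Following [BCHL95], let $\Psi$ be a family of maps $\psi:[k]\to\{0,1,\star\}$, extended by $\psi(\star)=\star$.

**Definition 1.** A **$\Psi$-question of width $t$** is a sequence $(x_1,\psi_1),\dots,(x_t,\psi_t)\in\mathcal X\times\Psi$. Its **cells** in a set of concepts $V$ are the $2^t$ sets
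$$\{h\in V:\psi_i(h(x_i))=b_i\text{ for all } i\},\qquad b\in\{0,1\}^t .$$
A **$\Psi$-tree** has a question of width $t$ at each node of level $t=1,2,\dots$, and one outgoing edge for each cell. Along every finite path from the root, the chosen cells must have a common concept.

Three families matter here.

- The family $\Psi_N$ contains, for all $a\neq b$, the map that sends $a$ to $0$, $b$ to $1$ and the other labels to $\star$. Its trees are the NL trees.
- The family $\Psi_G$ consists of the indicators of single labels. Its trees are the GL trees.
- For a single map $\psi:[k]\to\{0,1\}$, the $\{\psi\}$-trees are the VCL trees [BHMvHY21] of the binary class $\psi\circ\mathcal H$.

**Definition 2.** Define $\rho^\Psi_t(V)\ge\gamma$ by recursion on the ordinal $\gamma$.

- $\rho_t^\Psi(V)\ge0$ if $V\ne\emptyset$.
- $\rho_t^\Psi(V)\ge\gamma+1$ if some $\Psi$-question of width $t$ has $\rho^\Psi_{t+1}\ge\gamma$ on all of its cells in $V$.
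- For a limit $\gamma$, $\rho_t^\Psi(V)\ge\gamma$ if $\rho_t^\Psi(V)\ge\beta$ for all $\beta<\gamma$.

Let $\rho^\Psi_t(V)$ be the largest such $\gamma$, or $\infty$ if every ordinal qualifies. The **ordinal $\Psi$-Littlestone dimension** is $\overline{\mathrm L}_\Psi(\mathcal H)=\rho_1^\Psi(\mathcal H)$.

This is the rank of the empty tree when trees are ordered by one-level extension, which is how [KVK22] define the ordinal Littlestone dimension. It equals $\infty$ exactly when there is an infinite $\Psi$-tree. When it is finite, it is the largest depth of a $\Psi$-tree. The ranks are monotone in $V$.

We write $\overline{\mathrm{NL}}$ and $\overline{\mathrm{GL}}$ for the dimensions of $\Psi_N$ and $\Psi_G$. For a binary class the two coincide, and we write $\overline{\mathrm{VCL}}$. Every ordinal has a unique form $\omega\alpha+d$ with $d$ finite.

### 1.2 Graph versus Natarajan: Our Results

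Our first result shows that the number of labels affects only the finite part of the ordinal.

**Theorem 1.** *Every total or partial class satisfies $\overline{\mathrm{NL}}(\mathcal H)\le\overline{\mathrm{GL}}(\mathcal H)$. If $\overline{\mathrm{NL}}(\mathcal H)=\omega\alpha+d$, then for every family $\Psi$, and in particular for $\Psi_G$,*
$$\overline{\mathrm L}_\Psi(\mathcal H)\le\omega\alpha+\big\lfloor d\,(2L+11\sqrt L)\big\rfloor .$$

In ordinal arithmetic, $c\cdot(\omega\alpha+d)=\omega\alpha+cd$ for every positive integer $c$. So Question 1 has a positive answer in the classical form:
$$\overline{\mathrm{NL}}(\mathcal H)\ \le\ \overline{\mathrm{GL}}(\mathcal H)\ \le\ \big\lceil 2L+11\sqrt L\,\big\rceil\cdot\overline{\mathrm{NL}}(\mathcal H).$$
This also recovers the equivalence of [HMZ23] and extends it to partial classes. Our second result shows that the factor cannot be improved by more than $2+o(1)$ at any ordinal with a nonzero finite part.

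**Theorem 2.** *For every $k\ge1$, every ordinal $\alpha$ and every integer $d\ge0$, there is a total class with*
$$\overline{\mathrm{NL}}(\mathcal H)=\omega\alpha+d\qquad\text{and}\qquad\overline{\mathrm{GL}}(\mathcal H)\ge\omega\alpha+d\lfloor L\rfloor .$$

### 1.3 Reductions to Binary Classes: Our Results

Another reduction considered in [KVK22] learns each bit of the label separately. Let $\mathcal H|_1$ be the binary class of least significant bits of the concepts in $\mathcal H$. Theorem 1 bounds its ordinal dimension. A label has only about $L$ bits, so one might expect the correct factor to be $L$. We show that it is $2L$.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there are $d_0,k_0$ such that, for all $d\ge d_0$, all $k\ge k_0$ and every ordinal $\alpha$, there is a total class with*
$$\overline{\mathrm{NL}}(\mathcal H)=\omega\alpha+d\qquad\text{and}\qquad\overline{\mathrm{VCL}}(\mathcal H|_1)\ge\omega\alpha+\lceil(2-\epsilon)\,dL\rceil .$$

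Thus the leading constant in Theorem 1 is optimal. For countable $\alpha$, the classes in Theorems 2 and 3 are closed subsets of $[k]^{\mathcal X}$ with $\mathcal X$ countable, so they are measurable in the sense of [KVK22].

The construction also has consequences for the classical dimensions.

**Corollary 1.** *For $\epsilon,d,k$ as in Theorem 3, the following exist.*

1. *A class $B\subseteq[k]^{2d}$ with $\mathrm{Ndim}(B)\le d$ and $|B|\ge(k+1)^{(2-\epsilon)d}$.*
2. *A total class $B$ with $\mathrm{Ndim}(B)\le d$ and $\mathrm{VCdim}(B|_1)\ge(2-\epsilon)\,dL$.*

Both match, up to $\epsilon$, the upper bounds that follow from Lemma 1 below as $k\to\infty$.

### 1.4 Preliminaries and Related Work

#### 1.4.1 Preliminaries

We use one external result from learning theory. Set $Q=\binom{k+1}{2}$.

**Lemma 1** (Haussler and Long [HL95]). *If $Y\subseteq[k]^t$ has $\mathrm{Ndim}(Y)\le s$, then $|Y|\le\sum_{i=0}^s\binom tiQ^i$.*

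Suppose in addition that $t\le D$ and $1\le d\le\min(s,D)$. With $\lambda=d/(DQ)\le1$ we get
$$|Y|\le\lambda^{-s}(1+\lambda Q)^t\le e^d(DQ/d)^s\le(eDQ/d)^s.\tag{1}$$

The *product* of two classes on disjoint domains consists of all pairs of their concepts. The Natarajan dimension is additive under products.

#### 1.4.2 Related Work

The closest work is [HMZ23], whose equivalence theorem concerns the existence of infinite trees. Trees of constant width were studied in [BHMST23]. For trees of width one, [HMRST23] compare a sequential Graph dimension with the Littlestone dimension. Our counting argument adapts the standard way of describing a path by the rounds in which a dimension drops [BPS09]. The derivative in Section 3.2 is a variant of the Cantor-Bendixson derivative [Kec95]. The finite block in Theorem 2 is the well-known Cantor class (see [DSBS15]), and placing copies of a class at the nodes of a tree is a standard device in universal learning.

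For fixed $t$ and $d$, Lemma 1 gives $O(k^{2d})$ concepts, while the basic example of [HL95] has order $k^d$. Fischer and Matoušek [FM01] posed the problem of closing this gap and improved the lower bound by a factor smaller than $k$. Coulter, Matthews and Timmons [CMT18] obtained about $k^{5/3}$ concepts for $d=1$. Taking products gives the exponent $5d/3$, the largest that we are aware of. Recently, [HMMS26] proved that the exponent is exactly $d$ when $d$ is the DS dimension. Corollary 1 shows that it is $(2-o(1))d$ for the Natarajan dimension. Our codes combine random box-free hypergraphs, as in Erdős's box problem [Erd64], with a sparse system of checks in the spirit of Gallager's codes [Gal62].

### 1.5 Summary of Technical Contributions

The upper bound rests on two facts. First, the transfinite part of the ordinal is a topological invariant of the class, and it is the same for NL and GL trees. Second, the finite part can be bounded by counting the labelings of only the deepest levels of a tree. For the lower bounds, we give a general way to turn a finite class into an example at any ordinal. The main new object is a code of length $n$ and rate close to one whose Natarajan dimension is close to $n/2$.

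### 1.6 Future Directions

We determine the leading constant for general $\Psi$ and for the bit reduction. For $\Psi_G$ we show only that it lies between $1$ and $2$, and finding it remains open. Our codes need $d$ to be large, so they do not settle the problem of Fischer and Matoušek for small fixed $d$.

## 2 Technical Overview & Proof Sketches

**The upper bound.** Take the closure of $\mathcal H$ and repeatedly delete the open sets on which it has finite Natarajan dimension. Each deletion accounts for exactly one copy of $\omega$ in $\overline{\mathrm{NL}}$, and for at most one copy in $\overline{\mathrm L}_\Psi$. This reduces Theorem 1 to a class of finite NL depth $d$.

A $\Psi$-question of width $D$ has $2^D$ cells. By Lemma 1, only about $k^{2d}$ labelings of its points preserve the remaining NL depth, and that depth can drop at most $d$ times. Over sufficiently many levels the drops are negligible, so $2^D$ is at most about $k^{2d}$.

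**The lower bounds.** A *box* on $w$ coordinates is a product of $w$ sets of size two. It is described by $2w$ symbols but has $2^w$ elements. Hence a random constraint on $w$ coordinates can exclude all boxes while costing only $O(w2^{-w})$ symbols of redundancy.

To place a constraint inside every set of more than $\beta n$ coordinates, about $n\beta^{-w}$ constraints suffice. Their total cost is negligible for every $\beta>1/2$, which explains the constant $2$. We then spread the bits of each symbol over separate points, and lift the resulting class to the required ordinal.

## 3 The Upper Bound: The Proof of Theorem 1

Section 3.1 treats finite ordinals and Section 3.2 reduces the general case to them. We write $\rho^N$ for $\rho^{\Psi_N}$.

### 3.1 The Finite Part

**Lemma 2.** *If $\overline{\mathrm{NL}}(V)=d$ is finite, then $\overline{\mathrm L}_\Psi(V)\le d(2L+11\sqrt L)$ for every $\Psi$.*

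*Proof.* If $d=0$, no point receives two different labels of $[k]$ from $V$. Then every question has an empty cell, and the claim holds. Assume that $d\ge1$.

For a nonempty $W\subseteq V$, let $\varphi(W)$ be the largest $j\in\{0,\dots,d+1\}$ with $\rho^N_{d+2-j}(W)\ge j$. This condition says that $W$ has a tree of $\Psi_N$-questions with $j$ levels, of widths $d+2-j,\dots,d+1$. Passing to a subtree shows that the condition for $j$ implies it for $j-1$. The function $\varphi$ is monotone under inclusion, and $\varphi(W)\le d$ because $\overline{\mathrm{NL}}(V)=d$.

Given points $x_1,\dots,x_t$ and $y\in[k]^t$, let $W_y=\{h\in W:h(x_i)=y_i\text{ for all }i\}$.

**Claim 1.** *Let $\varphi(W)=j$ and $0\le m\le j$. The set*
$$Y_m=\{y\in[k]^t:\ W_y\ne\emptyset,\ \varphi(W_y)\ge j-m\}$$
*has Natarajan dimension at most $(m+1)d$.*

*Proof of the claim.* Suppose that $Y_m$ N-shatters $(m+1)d+1$ coordinates. The numbers $d+1-j,\dots,d+1-j+m$ are $m+1$ distinct positive integers, each at most $d+1$. Their sum is therefore at most $(m+1)d+1$. So we can form $m+1$ successive questions of these widths from disjoint sets of shattered coordinates.

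After these questions, every cell contains a set $W_y$ with $y\in Y_m$. It therefore has a tree with $j-m$ further levels, of widths $d+2-j+m,\dots,d+1$. This gives $\varphi(W)\ge j+1$, a contradiction. ∎

Now suppose that $V$ has a $\Psi$-tree of depth $D$, where $z:=D/d\ge2L+11\sqrt L$. Set $u=\lceil2\sqrt L\rceil$ and $r=ud$, and note that $r\le D$. Fix a path through the first $D-r$ levels, and let $W_0$ be the set of concepts in $V$ consistent with it. The remaining $r$ levels have widths $D-r+1,\dots,D$, so the subtree below this path has at least $2^{r(D-r/2)}$ leaves.

For each of these leaves choose a consistent concept. Record its labels on the last $r$ questions of the path to that leaf. The record is a sequence $y^1,\dots,y^r$ of vectors with entries in $[k]$. It determines the leaf, because $y^1$ determines the first edge and hence the second question, and so on.

Given a record, let $W_i=(W_{i-1})_{y^i}$ and $m_i=\varphi(W_{i-1})-\varphi(W_i)$. These drops are nonnegative and sum to at most $d$. The number of possible sequences $(m_i)$ is thus at most $\binom{r+d}{d}\le2^{(r+d)d}$. Fix one such sequence. Once $y^1,\dots,y^{i-1}$ are known, Claim 1 and (1) leave at most $(ezQ)^{(m_i+1)d}$ choices for $y^i$. Hence
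$$2^{r(D-r/2)}\le(2ezQ)^{(r+d)d}.$$
We take logarithms, use $2Q\le2^{2L}$ and divide by $ud^2$:
$$z-\frac u2\le\Big(1+\frac1u\Big)\big(2L+\log_2(ez)\big).$$
Since $2\le2\sqrt L\le u\le2\sqrt L+1$, it follows that
$$z-\tfrac32\log_2(ez)\le2L+2\sqrt L+\tfrac12.\tag{2}$$

The left side of (2) is increasing for $z\ge3$. At $z=2L+11\sqrt L\le13L$ we have
$$\tfrac32\log_2(ez)\le\tfrac32\log_2(13e)+3\log_2\sqrt L<8+5(\sqrt L-1)\le8\sqrt L .$$
So the left side of (2) exceeds $2L+3\sqrt L$, which is a contradiction. ∎

### 3.2 The Transfinite Part

Give $([k]\cup\{\star\})^{\mathcal X}$ the product topology, which is compact. Every question defines its cells by clopen conditions. Intersecting with a clopen set commutes with taking closures. Hence, by induction on the ordinal, a class and its closure have the same ranks.

For a closed set $K$, define
$$K'=\{f\in K:\ \mathrm{Ndim}(K\cap U)=\infty\text{ for every neighborhood }U\text{ of }f\}.$$
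This set is closed. Put $K^{(0)}=K$ and $K^{(\alpha+1)}=(K^{(\alpha)})'$, and take intersections at limit ordinals. The operation is monotone in $K$. It is also local, so for every clopen $C$,
$$(K\cap C)^{(\alpha)}=K^{(\alpha)}\cap C.\tag{3}$$

**Lemma 3.** *Let $K$ be closed and $t\ge1$. If $\rho_t^\Psi(K)\ge\omega$, then $K'\neq\emptyset$. If $K'\ne\emptyset$, then $\rho_t^N(K)\ge\omega$.*

*Proof.* Suppose that $K'=\emptyset$. By compactness, $K$ is a finite union of sets of finite Natarajan dimension. By Lemma 1, the number of $\star$-free label vectors of $K$ on any $w$ points is bounded by a polynomial in $w$. For large $w$, every question of width $w$ therefore has an empty cell, and $\rho^\Psi_t(K)$ is finite.

If $K'\ne\emptyset$, then $K$ N-shatters arbitrarily large sets. Splitting such a set into parts of sizes $t,t+1,\dots,t+m-1$ shows that $\rho^N_t(K)\ge m$ for every finite $m$. ∎

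**Lemma 4.** *For every closed $K$, every $t\ge1$ and all ordinals $\alpha,\beta$,*
$$\rho_t^\Psi(K)\ge\omega\alpha+\beta\quad\Longrightarrow\quad\rho_t^\Psi(K^{(\alpha)})\ge\beta .$$
*For $\Psi=\Psi_N$ the converse holds as well.*

*Proof.* Let $S(\alpha,\beta)$ denote the assertion for all $K$ and $t$, including the converse for $\Psi_N$.

First, $S(\alpha,0)$ implies $S(\alpha,\beta)$ for every $\beta$, by induction on $\beta$. At a successor, we use the same question on both sides. By (3), its cells in $K^{(\alpha)}$ are the $\alpha$-th derivatives of its cells in $K$, so the induction hypothesis applies to each cell. The limit case is immediate from Definition 2.

Second, we prove $S(\alpha,0)$ by induction on $\alpha$. The case $\alpha=0$ is trivial. Since $\omega(\alpha+1)=\omega\alpha+\omega$, the statement $S(\alpha+1,0)$ follows from $S(\alpha,\omega)$ and Lemma 3 applied to $K^{(\alpha)}$. For a limit $\alpha$, a rank is at least $\omega\alpha$ exactly when it is at least $\omega\alpha'$ for all $\alpha'<\alpha$. By compactness, $K^{(\alpha)}$ is nonempty exactly when all the sets $K^{(\alpha')}$ with $\alpha'<\alpha$ are nonempty. ∎

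*Proof of Theorem 1.* In a $\Psi_N$-question, replace each pair of labels $(a,b)$ by the indicator of $b$. This only enlarges the cells, so induction gives $\overline{\mathrm{NL}}\le\overline{\mathrm{GL}}$.

Now let $\overline{\mathrm{NL}}(\mathcal H)=\omega\alpha+d$, and let $K$ be the closure of $\mathcal H$. The two directions of Lemma 4 give $\overline{\mathrm{NL}}(K^{(\alpha)})=d$. If $\overline{\mathrm L}_\Psi(\mathcal H)\ge\omega\alpha+D$ for an integer $D$, then $\overline{\mathrm L}_\Psi(K^{(\alpha)})\ge D$ by Lemma 4. Lemma 2 then gives $D\le d(2L+11\sqrt L)$. ∎

## 4 The Lower Bounds: The Proofs of Theorems 2 and 3

Section 4.1 turns a finite class into an example at any ordinal. Section 4.2 applies this to the Cantor class, and Sections 4.3 and 4.4 apply it to our codes.

### 4.1 From Finite Classes to Ordinals

**Lemma 5.** *For every ordinal $\alpha$ there is a closed total binary class $\mathcal Z_\alpha$ with $\mathcal Z_\alpha^{(\alpha)}=\{\mathbf 0\}$. Its domain is countable when $\alpha$ is countable.*

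*Proof.* Let $\mathcal Z_0=\{\mathbf 0\}$ on one point. For $\alpha>0$, take a copy of $\mathcal Z_\beta\times\{0,1\}^n$ for each $\beta<\alpha$ and each $n\ge1$, on pairwise disjoint domains. Extend each concept by zero outside its own domain, and let $\mathcal Z_\alpha$ be the union of the copies.

If $x$ belongs to the domain of a copy, then the clopen set $\{f:f(x)=1\}$ meets $\mathcal Z_\alpha$ only inside that copy. The copies are closed and contain $\mathbf 0$, so $\mathcal Z_\alpha$ is closed.

The $\beta$-th derivative of the copy indexed by $(\beta,n)$ is the finite cube $\{\mathbf 0\}\times\{0,1\}^n$, and its next derivative is empty. By (3), no nonzero concept belongs to $\mathcal Z_\alpha^{(\alpha)}$.

On the other hand, for each $\beta<\alpha$ the set $\mathcal Z_\alpha^{(\beta)}$ contains these cubes for all $n$. Every neighborhood of $\mathbf 0$ contains all but finitely many of them. Thus $\mathbf 0\in\bigcap_{\beta<\alpha}\mathcal Z_\alpha^{(\beta+1)}=\mathcal Z_\alpha^{(\alpha)}$. ∎

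**Lemma 6** (Lifting). *Let $\psi:[k]\to\{0,1\}$ satisfy $\psi(0)=0$ and $\psi(1)=1$, and let $d\ge1$. Suppose that $B\subseteq[k]^N$ contains the zero vector, $\mathrm{Ndim}(B)\le d$, and $\psi\circ B=\{0,1\}^N$. Then for every ordinal $\alpha$ there is a total class with*
$$\overline{\mathrm{NL}}(\mathcal H)=\omega\alpha+d\qquad\text{and}\qquad\overline{\mathrm{VCL}}(\psi\circ\mathcal H)\ge\omega\alpha+N .$$

*Proof.* Taking a product with a binary cube preserves the other hypotheses and does not decrease $N$. So we may assume that $\mathrm{Ndim}(B)=d$, and then $d\le N$.

Call a sequence of fewer than $N$ elements of $B$ a *node*. Define a finite class $T$ on the points $(u,i)$, where $u$ is a node and $1\le i\le N$. It has one concept for each $v=(v_1,\dots,v_N)\in B^N$, namely
$$h_v(u,i)=\begin{cases}v_{|u|+1}(i)&\text{if $u$ is a prefix of $v$,}\\0&\text{otherwise.}\end{cases}$$

We claim that $\mathrm{Ndim}(T)\le d$. Suppose that an N-shattered set contains points $(u,i)$ and $(u',i')$ with $u\ne u'$ and $|u|\le|u'|$. One of the two labels chosen at $(u',i')$ is nonzero, and it forces $u'$ to be a prefix of $v$. This determines $h_v(u,i)$, which contradicts shattering. So every N-shattered set lies in a single node, where the restriction of $T$ is contained in $B$. This proves the claim. An NL tree of depth $d+1$ contains an N-shattered set of size $d+1$, so $\overline{\mathrm{NL}}(T)\le d$.

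Next we build a $\{\psi\}$-tree of depth $N$, starting from the empty node. At level $t$ and node $u$, ask about $(u,1),\dots,(u,t)$. For each binary pattern, choose $y\in B$ whose image under $\psi$ begins with that pattern, and continue with $u$ extended by $y$. Each path is realized by $h_v$, where $v$ lists the chosen vectors. Hence $\overline{\mathrm{VCL}}(\psi\circ T)\ge N$. The same construction, using $d$ coordinates N-shattered by $B$, gives $\overline{\mathrm{NL}}(T)\ge d$.

Finally, set $\mathcal H=\mathcal Z_\alpha\times T$. Since $T$ is finite, (3) gives $\mathcal H^{(\alpha)}=\{\mathbf 0\}\times T$. By Lemma 4, $\overline{\mathrm{NL}}(\mathcal H)=\omega\alpha+d$. The same argument applies to the binary class $\psi\circ\mathcal H=\mathcal Z_\alpha\times(\psi\circ T)$ and gives the second assertion. ∎

### 4.2 The Proof of Theorem 2

For $d=0$ take $\mathcal H=\mathcal Z_\alpha$, which has $\overline{\mathrm{NL}}=\omega\alpha$ by Lemma 4.

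Let $d\ge1$ and $m=\lfloor L\rfloor$. For each integer $0\le a<2^m$, define a vector in $[k]^m$ whose $i$-th entry is $a$ if the $i$-th bit of $a$ is one, and is $0$ otherwise. Any nonzero entry identifies the vector, so these vectors form a class of Natarajan dimension at most one. The map $\psi(y)=\mathbf 1\{y\ne0\}$ sends this class onto $\{0,1\}^m$.

Apply Lemma 6 to the product of $d$ copies, with $N=dm$. A $\{\psi\}$-question has the same cells as the $\Psi_G$-question that uses the indicator of $0$ at every point. Therefore
$$\overline{\mathrm{GL}}(\mathcal H)\ge\overline{\mathrm{VCL}}(\psi\circ\mathcal H)\ge\omega\alpha+dm.\qquad∎$$

### 4.3 Codes with Natarajan Dimension Close to Half Their Length

**Lemma 7.** *For every $0<\eta<1/4$ there is an integer $n\ge1/\eta^2$ such that the following holds for all sufficiently large $\ell$. Let $Z=\{0,1\}^\ell$, let $U$ be a set of size $2^{\lceil\eta\ell\rceil}$, and let $A=Z\times U$. There is a code $C\subseteq A^n$ such that*

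1. *$\mathrm{Ndim}(C)\le s:=\lfloor(\frac12+2\eta)n\rfloor$, and*
2. *the coordinatewise projection of $C$ to $Z^n$ is onto.*

*Proof.* Fix an integer $w\ge1/\eta$ so large that
$$\frac{12w^3}{(1+2\eta)^w}\le\frac\eta2,\tag{4}$$
and put $n=w^2$.

**Choosing the positions of the constraints.** Let $\theta=(\frac12+\eta)^w$ and $m=\lceil n/\theta\rceil\le2n/\theta$. Choose $w$-element sets $W_1,\dots,W_m\subseteq\{1,\dots,n\}$ independently and uniformly. Since $w\le\eta n$, a fixed set of size $s+1$ contains $W_j$ with probability at least
$$\Big(\frac{s+1-w}{n}\Big)^w\ge\theta .$$
It contains none of the $W_j$ with probability at most $e^{-\theta m}\le e^{-n}$. There are at most $2^n$ such sets. So we can fix $W_1,\dots,W_m$ such that every set of size $s+1$ contains one of them. These choices do not depend on $\ell$.

**Choosing the constraints.** Let $a=|A|\le2^{2\ell}$ and $p=a^{-3w/2^w}$. Form $R_j\subseteq A^{W_j}$ by including each tuple with probability $p$, independently over all tuples and all $j$. Define
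$$C=\{y\in A^n:\ y|_{W_j}\in R_j\text{ for all }j\}.$$

**There are no boxes.** The set $A^{W_j}$ has at most $a^{2w}$ boxes, each with $2^w$ elements. The probability that some $R_j$ contains a box is at most
$$m\,a^{2w}p^{2^w}=m\,a^{-w},$$
which tends to zero as $\ell\to\infty$. If $C$ N-shatters $s+1$ coordinates, then it N-shatters some $W_j$, and $R_j$ contains a box. So Item 1 holds with probability tending to one.

**Every message extends to a codeword.** Fix a coordinate $g$, symbols $y_1,\dots,y_{g-1}\in A$, and $z\in Z$. Call $u\in U$ *good* if setting $y_g=(z,u)$ satisfies all the constraints $R_j$ with $\max W_j=g$. Different values of $u$ involve different tuples, so these events are independent. By (4) and the identity $2^w\theta=(1+2\eta)^w$, each has probability at least
$$p^m\ge2^{-6wm\ell/2^w}\ge2^{-12w^3\ell/(1+2\eta)^w}\ge2^{-\eta\ell/2}.$$
Thus no $u$ is good with probability at most $\exp(-|U|p^m)\le\exp(-2^{\eta\ell/2})$.

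There are at most $n2^{2\ell n}$ choices of $(g,y_1,\dots,y_{g-1},z)$. With probability tending to one, a good $u$ exists for all of them. Given $(z_1,\dots,z_n)\in Z^n$, we can then choose good values $u_1,\dots,u_n$ in order and obtain a codeword. This proves Item 2. For large $\ell$, both items hold together with positive probability. ∎

### 4.4 The Proofs of Theorem 3 and Corollary 1

Choose $\eta\in(0,1/4)$ with
$$\frac1{(\frac12+2\eta)(1+\eta)}>2-\epsilon,$$
and take $n$ and $s$ from Lemma 7. Let $\ell$ be the largest integer with $2^{\ell+\lceil\eta\ell\rceil+1}<k$. Then $\ell/L\to1/(1+\eta)$ as $k\to\infty$. For large $k$, Lemma 7 supplies a code $C\subseteq A^n$, and $2|A|+1\le k$.

Fix a bijection $\iota:A\to\{1,\dots,|A|\}$. For each codeword $y$ with symbols $y_g=(z_g,u_g)$, define a concept on the $n\ell$ points $(g,i)$ by
$$f_y(g,i)=2\iota(y_g)+z_g(i),\qquad1\le g\le n,\quad1\le i\le\ell .$$
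Let $F=\{f_y:y\in C\}$. Its labels lie in $\{2,\dots,k\}$.

The label at $(g,i)$ determines $y_g$, and is determined by it. Hence an N-shattered set has at most one point for each $g$, and the corresponding coordinates are N-shattered by $C$. So $\mathrm{Ndim}(F)\le s$. The least significant bit of $f_y(g,i)$ is $z_g(i)$, so Item 2 of Lemma 7 gives $F|_1=\{0,1\}^{n\ell}$.

For $d\ge s$, let $B$ be the product of $\lfloor d/s\rfloor$ copies of $F$, together with the zero vector. No other concept of $B$ uses the label $0$, so the zero vector cannot help to N-shatter two or more points. Thus $\mathrm{Ndim}(B)\le d$. Moreover $B|_1=\{0,1\}^N$ with $N=\lfloor d/s\rfloor\,n\ell$, and
$$\frac N{dL}\ \ge\ \Big(1-\frac sd\Big)\cdot\frac1{\frac12+2\eta}\cdot\frac\ell L .$$
By the choice of $\eta$, this is at least $2-\epsilon$ once $d$ and $k$ exceed constants that depend only on $\epsilon$. This proves Item 2 of Corollary 1. Applying Lemma 6 with $\psi$ equal to the least significant bit proves Theorem 3.

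For Item 1 of Corollary 1, take the product of $\lfloor d/s\rfloor$ copies of $C$, with its symbols renamed by $\iota$. It has Natarajan dimension at most $d$, and it has at least $2^N\ge(k+1)^{(2-\epsilon)d}$ elements. Since $2\eta n\ge1$, we have $s\ge n/2$, so its length is at most $2d$. Adding constant coordinates makes the length exactly $2d$. ∎
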